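\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Rate of Convergence\\ of the Conditional Super Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article we give an elementary proof of the theorem of Valdes, Interian, Gennatas and van der Laan that a Super Learner whose losses have bounded sectional variation approaches its oracle faster than $n^{-1/4}$. One rounding of the masses of dyadic boxes bounds the entropy, and one exponential inequality, summed over scales, turns entropy into a rate. No theorem on entropy or on empirical processes is quoted. The original statement needs a correction: for an entropy exponent $\alpha$ it asserts an excess risk of order $n^{-1/2-\alpha}$, which is false in general, while its argument gives $n^{-1/2-\alpha/4}$. We prove the faster rate $n^{-1/(2-\alpha)}$, recover the printed assertions for all dimensions and exponents at which they are true, and give counterexamples for the others.
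\end{abstract}

\section{Introduction}

A Super Learner uses cross validation to choose among combinations of the estimators in a library \cite{super}. Its performance is measured against the oracle, which makes the same choice knowing the true distribution. For finitely many combinations the comparison is settled by oracle inequalities \cite{oracle}. The Conditional Super Learner (CSL) of Valdes et al.\ \cite{csl} lets the chosen estimator vary with the covariates, so there are typically infinitely many combinations.

The main result of \cite{csl}, Theorem 3.1 of the December 2019 version, treats any family of combinations whose losses have bounded sectional variation. Let $d$ be the dimension of an observation (written $d_1$ there), let $\Delta_n$ be the excess risk over the oracle, and let the uniform entropy of the losses be $O(\epsilon^{-2(1-\alpha)})$. The theorem makes three assertions:
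\begin{itemize}
\item[(A)] one can take $\alpha\ge 2/(2+d)$;
\item[(B)] $0\le\Delta_n=O_P(n^{-1/2})$;
\item[(C)] under a variance condition, $\Delta_n=O_P(n^{-1/2-\alpha})$ for such $\alpha$.
\end{itemize}
Since $\Delta_n$ behaves as a squared distance, (C) is the announced rate faster than $n^{-1/4}$. In \cite{csl}, (A) is stated without proof, (B) is deduced from a Donsker theorem, and (C) is deduced from (B) and a local maximal inequality \cite{local}, following \cite{hal}. The sharper analysis of Bibaut and van der Laan \cite{bibaut} uses a bracketing entropy theorem of Gao \cite{gao}, a bracketing maximal inequality and a peeling argument.

The theorem cannot be proved exactly as printed. Assertion (A) fails for $d\le2$. For (C), the argument evaluates a modulus of continuity $\delta^{\alpha}n^{-1/2}$ at $\delta=n^{-1/4}$. This gives $n^{-1/2-\alpha/4}$, and the printed exponent is in fact false for $\alpha>1/6$. In the present article we correct the statement and prove it from first principles. Specifically, we:
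\begin{enumerate}
\item Prove by rounding that every $\alpha<1/2$ can be taken in every dimension. This gives (A) for $d\ge3$.
\item Prove one inequality that gives both (B) and the rate $n^{-1/(2-\alpha)}$. This improves on $n^{-1/2-\alpha/4}$ for every $\alpha$, and together with item 1 it gives (C) as printed for $\alpha<1/6$.
\item Show by example that the remaining cases of (A) and (C) are false, and that the rate $n^{-1/(2-\alpha)}$ is attained for $1/2<\alpha<1$.
\end{enumerate}
The whole proof is in Sections \ref{sec:entropy}--\ref{sec:rate}. Section \ref{sec:examples} serves only to justify the correction, and Section \ref{sec:connection} credits the ideas we borrow.

\section{Conditional Super Learner}

Let $\hat\Psi_1,\dots,\hat\Psi_J$ be a library of estimators, each mapping an empirical measure $P_n$ to a function of the covariates $x$. A rule $f$ of the CSL consists of a partition $(A_l)$ of the covariate space and a choice $j(l)$ of estimator for each cell. It predicts with
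\[
\hat\Psi_f(P_n)(x)=\sum_l I(x\in A_l)\,\hat\Psi_{j(l)}(P_n)(x).
\]
In a second version, $\hat\Psi_{j(l)}$ is trained only on the observations in $A_l$. In both, $f$ is selected by cross validation \cite{csl}. A general Super Learner instead uses $\hat\Psi_f=f(\hat\Psi_1,\dots,\hat\Psi_J)$ for functions $f:\mathbb R^J\to\mathbb R$. We cover all of these at once by allowing an arbitrary family of estimators $(\hat\Psi_f:f\in\mathcal F)$.

\section{Theoretical Guarantees}

In this section we:
\begin{enumerate}
\item Fix the assumptions and the notation.
\item Bound the entropy of functions of bounded sectional variation.
\item Bound an empirical process with a quadratic penalty.
\item Deduce the rate of convergence and apply it to the CSL.
\end{enumerate}

\subsection{Formalizing meta learning}

{\bf Data and loss:}
Let $O_1,\dots,O_n$ be i.i.d.\ with distribution $P_0$ on a cube $[0,\tau]\subset\mathbb R^d$, and write $Pg=\int g\,dP$. The estimators $\hat\Psi_f$ take values in a parameter space $\mathbf\Psi$. For each $\psi\in\mathbf\Psi$ the loss $L(\psi)$ is a cadlag function on $[0,\tau]$ with sectional variation norm $\|L(\psi)\|_v^*\le M$.

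Recall that $\|g\|_v^*$ is $|g(0)|$ plus the total variations of the measures that $g$ generates on the faces of the cube through the origin, the cube itself included. Adding these measures to an atom $g(0)$ at the origin gives a signed measure $\mu$ with
\begin{equation}\label{rep}
g(o)=\mu([0,o])=\int I(u\le o)\,\mu(du),\qquad |\mu|([0,\tau])=\|g\|_v^*,
\end{equation}
where $\le$ is coordinatewise. This is the usual equivalent definition of the norm \cite{gill,ad}. In particular $|g|\le\|g\|_v^*$.

\medskip\noindent{\bf Cross validation selector and oracle selector:}
Fix $V$ and split the sample into $V$ folds, each of size at least $\lfloor n/V\rfloor\ge1$. Let $P_{n,v}^1$ be the empirical measure of fold $v$ and $P_{n,v}$ that of the remaining observations. Put $g_{f,v}=L(\hat\Psi_f(P_{n,v}))$ and
\[
f_n=\arg\min_{f\in\mathcal F}\frac1V\sum_vP_{n,v}^1g_{f,v},\qquad
f_{0n}=\arg\min_{f\in\mathcal F}\frac1V\sum_vP_0g_{f,v}.
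\]
As usual, we take minimizers to exist and suprema to be measurable. The excess risk is
\[
\Delta_n=\frac1V\sum_vP_0h_v\ \ge0,\qquad\text{where } h_v=g_{f_n,v}-g_{f_{0n},v}.
\]
The variance condition of \cite{csl} asks that, for a constant $M_{2,cv}$,
\begin{equation}\label{M2cv}
\frac1V\sum_vP_0h_v^2\le M_{2,cv}\,\Delta_n .
\end{equation}
It concerns only the selected pair $(f_n,f_{0n})$, and we will not need it for any other pair.

\medskip\noindent{\bf Entropy exponent:}
Let $N(\epsilon,\mathcal G,L^2(Q))$ be the least number of closed balls of radius $\epsilon$ in $L^2(Q)$ that cover $\mathcal G$, and let $\mathcal G_v=\{g_{f,v}:f\in\mathcal F\}$.

\begin{definition}
A number $\alpha\in(0,1]$ is {\bf admissible} if there is a constant $A$, the same for all $n$, $v$ and training samples, such that
$\log N(\epsilon,\mathcal G_v,L^2(Q))\le A\epsilon^{-2(1-\alpha)}$
for all probability measures $Q$ and all $0<\epsilon\le1$.
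\end{definition}

\subsection{Entropy by rounding}\label{sec:entropy}

Each value of a distribution function on a grid is a sum of a few masses of dyadic boxes. We may therefore round all these masses, and few of them survive the rounding.

\begin{lemma}\label{entropy}
Let $\mathcal B=\{g:\|g\|_v^*\le1\}$. For every probability measure $Q$ on $[0,\tau]$ and $0<\epsilon\le1$,
\[
\log N(\epsilon,\mathcal B,L^2(Q))\le C_d\,\epsilon^{-1}\log^{2d+1}(2/\epsilon).
\]
\end{lemma}

\begin{proof}
{\bf Passing to a grid.} Let $k$ be the least integer with $K:=2^k-1\ge4d/\epsilon^2$. Map the cube to the grid $\{0,\dots,K\}^d$ by $\rho(u)=(\rho_1(u_1),\dots,\rho_d(u_d))$, where $\rho_i(t)=\lfloor K\,Q(o_i<t)\rfloor$.

Fix $u$. Since each $\rho_i$ is nondecreasing, $I(u\le o)$ and $I(\rho(u)\le\rho(o))$ differ only if $o_i<u_i$ and $\rho_i(o_i)=\rho_i(u_i)$ for some $i$. These values of $o_i$ form an increasing union of intervals $[t,u_i)$, each of marginal probability less than $1/K$. So the two indicators are within $\sqrt{d/K}\le\epsilon/2$ in $L^2(Q)$. By \eqref{rep} and Minkowski's inequality, each $g\in\mathcal B$ is then within $\epsilon/2$ of $o\mapsto\nu([0,\rho(o)])$, where $\nu$ is the image of $\mu$ under $\rho$. The total variation of $\nu$ is at most $1$.

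{\bf Rounding.} A dyadic box of the grid is a product of $d$ intervals of the form $\{a2^j,\dots,(a+1)2^j-1\}$ with $0\le j\le k$, not necessarily of equal lengths. There are $D<2^{(k+1)d}$ such boxes. Put $T=(k+1)^d$.
\begin{itemize}
\item[(i)] Each grid point lies in $T$ dyadic boxes, so $\sum_B|\nu(B)|\le T$.
\item[(ii)] Each set $[0,z]$ of the grid is a disjoint union of at most $T$ dyadic boxes, read off from the binary expansions of the numbers $z_i+1$.
\end{itemize}
Round every $\nu(B)$ toward zero to a multiple $\eta c_B$ of $\eta=\epsilon/(2T)$. By (ii), summing rounded masses gives every $\nu([0,z])$ to within $T\eta=\epsilon/2$. Thus the integer vector $(c_B)$ determines a function within $\epsilon$ of $g$ in $L^2(Q)$.

By (i), $\sum_B|c_B|\le2T^2/\epsilon$. So $(c_B)$ is a sum of $\lfloor2T^2/\epsilon\rfloor$ vectors, each zero or a signed coordinate vector, and there are at most $(2D+1)^{2T^2/\epsilon}$ possibilities. Take logarithms and use $k+1=O(\log(2/\epsilon))$.
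\end{proof}

\subsection{An empirical process with a quadratic penalty}\label{sec:offset}

The second lemma is a form of the offset method of Liang, Rakhlin and Sridharan \cite{offset}. Because the penalty adapts to the size of each function, no preliminary rate is needed.

\begin{lemma}\label{penalty}
Let $0<\alpha\le1$ and $p=2(1-\alpha)$. Let $\mathcal H$ be a class of functions with values in $[-1,1]$ such that $\log N(\epsilon,\mathcal H,L^2(Q))\le A\epsilon^{-p}$ for all $Q$ and $0<\epsilon\le1$. Let $P_m$ be the empirical measure of $m$ i.i.d.\ draws $O_1,\dots,O_m$ from $P$. Then for $0<\lambda\le1/2$ and $0<\delta\le1$,
\[
E\sup_{h\in\mathcal H}\big\{(P-P_m)h-2\lambda Ph^2\big\}\le C_\alpha\Big(\lambda\delta^2+\frac{A\delta^{-p}}{\lambda m}\Big).
\]
\end{lemma}

\begin{proof}
{\bf Introducing signs.} Put $u=h-\lambda h^2$ and $\kappa=\lambda/4$. The map $t\mapsto t-\lambda t^2$ fixes $0$ and is $2$-Lipschitz on $[-1,1]$. Hence $u^2\le4h^2$, and the functions $u$ have $\epsilon$-nets of log-cardinality at most $4A\epsilon^{-p}$ in every $L^2(Q)$. Moreover,
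\[
(P-P_m)h-2\lambda Ph^2=(P-P_m)u-\lambda(P+P_m)h^2\le(P-P_m)u-\kappa(P+P_m)u^2 .
\]
By Jensen's inequality, the expected supremum of the right side does not decrease when $P$ is replaced by the empirical measure of an independent copy $O_1',\dots,O_m'$. Exchanging $O_i$ and $O_i'$ changes the sign of $u(O_i')-u(O_i)$ and preserves both the penalty and the joint law. We may thus insert independent uniform signs $\sigma_i$. Separating the two samples, the expectation in the lemma is at most
\begin{equation}\label{signs}
2E\sup_u\big\{\langle\sigma,u\rangle-\kappa\|u\|^2\big\}.
\end{equation}
Here $u$ stands for the vector $(u(O_i))_{i\le m}$, $\langle a,b\rangle=\frac1m\sum_ia_ib_i$ and $\|a\|^2=\langle a,a\rangle$. From now on we condition on the sample.

{\bf Summing over scales.} Since $\cosh x\le e^{x^2/2}$, we have $E\exp\{2tm(\langle\sigma,w\rangle-t\|w\|^2)\}\le1$ for $w\in\mathbb R^m$ and $t>0$. Summing over a finite set $W$ and using Jensen's inequality gives
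\begin{equation}\label{finite}
E\max_{w\in W}\big\{\langle\sigma,w\rangle-t\|w\|^2\big\}\le\frac{\log|W|}{2tm}.
\end{equation}
For $j\ge0$ let $\epsilon_j=2^{-j}\delta$, and let $u_j$ be the point nearest to $u$ in a smallest $\epsilon_j$-net. Then $u=\sum_{j\ge0}w_j$, where $w_0=u_0$ and $w_j=u_j-u_{j-1}$. As $u$ varies, $w_j$ ranges over a set of log-cardinality at most $8A\epsilon_j^{-p}$. Also $\|w_0\|^2\le2\|u\|^2+2\delta^2$, and $\|w_j\|\le3\epsilon_j$ for $j\ge1$. So with $t_j=2^{j(2-\alpha)}\kappa/2$,
\[
\langle\sigma,u\rangle-\kappa\|u\|^2\le\sum_{j\ge0}\big\{\langle\sigma,w_j\rangle-t_j\|w_j\|^2+9t_j\epsilon_j^2\big\}.
\]
Applying \eqref{finite} to each term, we bound \eqref{signs} by
\[
2\sum_{j\ge0}\Big(\frac{4A\epsilon_j^{-p}}{t_jm}+9t_j\epsilon_j^2\Big)
=\Big(\frac{16A\delta^{-p}}{\kappa m}+9\kappa\delta^2\Big)\sum_{j\ge0}2^{-j\alpha}.\qedhere
\]
\end{proof}

\subsection{Rate of convergence}\label{sec:rate}

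\begin{theorem}\label{main}
Suppose that $\|L(\psi)\|_v^*\le M$ for all $\psi\in\mathbf\Psi$. Then:
\begin{itemize}
\item[(a)] Every $\alpha\in(0,1/2)$ is admissible. In particular $2/(2+d)$ is admissible when $d\ge3$.
\item[(b)] $E\Delta_n=O(n^{-1/2})$.
\item[(c)] Under \eqref{M2cv}, $E\Delta_n=O(n^{-1/(2-\alpha)})$ for every admissible $\alpha$. In particular $E\Delta_n=O(n^{-1/2-\beta})$ for every $\beta<1/6$.
\end{itemize}
Since $\Delta_n\ge0$, the same rates hold in probability.
\end{theorem}

\begin{proof}
Rescaling the loss changes only constants, so assume $M=1/2$. Part (a) follows from Lemma \ref{entropy}, because $\mathcal G_v\subset\mathcal B$ and $2(1-\alpha)>1$.

Let $\alpha$ be admissible. Given the $v$-th training sample, $\mathcal H_v=\{g-g':g,g'\in\mathcal G_v\}$ is a fixed class and fold $v$ is an i.i.d.\ sample from $P_0$. The class contains $h_v$, however $f_n$ and $f_{0n}$ depend on the data. Taking differences of points of an $\epsilon/2$-net of $\mathcal G_v$ shows that it satisfies the hypothesis of Lemma \ref{penalty}, with $8A$ for $A$. Let $Z_v$ be the supremum in that lemma for $\mathcal H_v$ and fold $v$, so that
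\[
EZ_v\le C\big(\lambda\delta^2+\delta^{-2(1-\alpha)}/(\lambda n)\big).
\]
By the definition of $f_n$ we have $\sum_vP_{n,v}^1h_v\le0$. Therefore
\begin{equation}\label{basic}
\Delta_n\le\frac1V\sum_v(P_0-P_{n,v}^1)h_v\le\frac{2\lambda}V\sum_vP_0h_v^2+\frac1V\sum_vZ_v .
\end{equation}

For (b), take $\alpha=1/4$, $\delta=1$ and $\lambda=1/(2\sqrt n)$, and use $P_0h_v^2\le1$.

For (c), take $\lambda=1/(4\max(M_{2,cv},1))$. By \eqref{M2cv} the first term on the right of \eqref{basic} is at most $\Delta_n/2$. Hence $E\Delta_n=O(\delta^2+\delta^{-2(1-\alpha)}/n)$, and the two terms are equal for $\delta^2=n^{-1/(2-\alpha)}$. The last claim follows from (a), since $1/(2-\alpha)\to2/3$ as $\alpha\uparrow1/2$.
\end{proof}

\paragraph{Discussion of Theorem \ref{main}}
The theorem applies to both versions of the CSL whenever the sectional variation of their losses stays bounded, which is the requirement made in \cite{csl}. Under \eqref{M2cv}, the distance $(\frac1V\sum_vP_0h_v^2)^{1/2}$ to the oracle is then $O_P(n^{-\gamma})$ for every $\gamma<1/3$. In particular it tends to zero faster than $n^{-1/4}$.

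Since
\[
\frac1{2-\alpha}=\frac12+\frac{\alpha}{4-2\alpha}>\frac12+\frac\alpha4,
\]
part (c) contains the rate that the argument of \cite{csl} yields. It also contains the printed rate $n^{-1/2-2/(2+d)}$ for every $d\ge11$.

\section{Examples: Why the Correction Is Needed}\label{sec:examples}

We use the standard device of a hypercube of Haar perturbations, with a loss for which the selector can be computed exactly.

\begin{proposition}\label{lower}
There are Super Learners satisfying the assumptions of \cite{csl}, including \eqref{M2cv}, with the following properties.
\begin{itemize}
\item[(i)] For any $d\ge1$ and $\alpha\in(1/2,1)$, there is one for which $\alpha$ is admissible and $n^{1/(2-\alpha)}\Delta_n$ does not tend to zero in probability.
\item[(ii)] For any $d\ge2$, there is one for which $n^{2/3}\Delta_n$ is not bounded in probability.
\end{itemize}
\end{proposition}

\begin{proof}
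We can append coordinates that the loss ignores, so it suffices to take $d=1$ in (i) and $d=2$ in (ii). Let $P_0$ be uniform on $[0,1]^d$.

{\bf Candidates.} For a half-open dyadic interval $I\subset[0,1)$, let $e_I$ equal $|I|^{-1/2}$ on its left half, $-|I|^{-1/2}$ on its right half and $0$ elsewhere. For a product $R$ of $d$ such intervals, let $e_R$ be the tensor product. The $e_R$ are orthonormal, have mean zero, and satisfy $\|e_R\|_v^*\le4^d|R|^{-1/2}$. Say that $R$ has level $\ell$ if $|R|=2^{-\ell}$. There are $D_\ell=(\ell+1)^{d-1}2^\ell$ such $R$. Choose an infinite set $\Lambda$ of levels and multiples $n_\ell$ of $V$ with
\begin{equation}\label{summable}
\sum_{\ell\in\Lambda}D_\ell\,2^{\ell/2}n_\ell^{-1/2}<\infty .
\end{equation}
For $R$ of level $\ell\in\Lambda$ put $a_R=c\,n_\ell^{-1/2}$, and let $\psi_\theta=\sum_R\theta_Ra_Re_R$ with $\theta_R\in\{0,1\}$. By \eqref{summable} we can fix $c\in(0,1]$ so that $\|\psi_\theta\|_v^*\le1$ for all $\theta$.

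{\bf Library and loss.} The library consists of the fixed functions $\phi_j(o)=o_j+2j$, $j\le d$. Let $f_\theta(y)=\psi_\theta((y_j-2j)_{j\le d})$ when the argument lies in $[0,1]^d$, and $f_\theta(y)=0$ otherwise. Then $\hat\Psi_{f_\theta}=\psi_\theta$. The space $\mathbf\Psi$ of all $\phi_j$ and $\psi_\theta$ is closed under every $f_\theta$, because all other compositions vanish.

Write $\bar\psi=\psi-\int\psi$, so that $|\bar\psi|\le1$. Let $\psi$ index the density $1+\bar\psi$, with least squares loss $L(\psi)(o)=\int\bar\psi^2-2\bar\psi(o)$. These losses have uniformly bounded sectional variation, and
\[
P_0L(\psi)=\textstyle\int\bar\psi^2,\qquad P_0L(\psi)^2=(\int\bar\psi^2)^2+4\int\bar\psi^2\le5P_0L(\psi).
\]
The truth and the oracle choice are both $\psi=0$, whose loss is zero. So the assumptions of \cite{csl} hold, with $M_2\le5$ and $M_{2,cv}=5$.

{\bf The selector.} Let $n=n_\ell$. The folds have equal sizes, so the cross-validated risk of $f_\theta$ is $\sum_R\theta_R(a_R^2-2a_RP_ne_R)$. Hence $f_n$ has $\theta_R=1$ for every $R$ of level $\ell$ with $\sqrt nP_ne_R>c/2$. This event has the same probability for all such $R$. By \eqref{summable}, $\sup|e_R|/\sqrt n\to0$ as $\ell\to\infty$ in $\Lambda$. So by Lindeberg's central limit theorem the probability tends to $P(N(0,1)>c/2)>1/4$.

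For large $\ell$, the proportion of level $\ell$ that is selected thus has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/8$. On that event
\begin{equation}\label{low}
\Delta_{n_\ell}=\sum_R\theta_Ra_R^2\ge\frac{c^2D_\ell}{8n_\ell}.
\end{equation}

For (i), put $s=1/(2-2\alpha)>1$, use all levels, and take $n_\ell=V\lceil2^{(2s+1)\ell}\rceil$. The terms of \eqref{summable} are $O(2^{(1-s)\ell})$. The fewer than $2^\ell$ bits $\theta_R$ of level below $\ell$ determine $\psi_\theta$, and hence its loss, to within $O(2^{-s\ell})$ uniformly. So the entropy is $O(\epsilon^{-1/s})$ and $\alpha$ is admissible. The bound \eqref{low} has order $n_\ell^{-2s/(2s+1)}=n_\ell^{-1/(2-\alpha)}$.

For (ii), let $\Lambda$ be the powers of $4$ and take $n_\ell=V\ell^{5/2}8^\ell$. The terms of \eqref{summable} are $O(\ell^{-1/4})$, which is summable over $\Lambda$. The bound \eqref{low} has order $\ell^{1/6}n_\ell^{-2/3}$.
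\end{proof}

\paragraph{Discussion of Proposition \ref{lower}}
Assertion (A) fails for $d=1$, since by Theorem \ref{main}(c) the exponent $2/3$ cannot be admissible in example (i) with $\alpha<2/3$. It fails for $d=2$, since $1/2$ cannot be admissible in example (ii).

Assertion (C) fails at every exponent $\beta\in(1/6,1)$. Use example (i), with $\alpha=\beta$ if $\beta>1/2$ and with $\alpha$ slightly above $1/2$ otherwise. Then $\beta$ is admissible and $1/(2-\alpha)<1/2+\beta$. At $\beta=1$, the same calculation with just two candidates, $0$ and $c\,n^{-1/2}e_R$, gives an excess risk $c^2/n$ with probability bounded away from zero. At $\beta=1/6$, which (C) covers only when $d\ge10$, use example (ii).

Theorem \ref{main} therefore contains (A), (B) and (C) for every dimension and exponent at which they hold.

\section{Connection to Other Proofs}\label{sec:connection}

{\bf Entropy.} The general theorem on convex hulls of VC classes gives only $\alpha=1/(d+1)$, as computed in \cite{song}, and this falls short of (A). Bounds of order $\epsilon^{-1}$ up to logarithms are known. For Lebesgue measure, Blei, Gao and Li \cite{blei} obtained them through small ball probabilities of the Brownian sheet, and Gao \cite{gao} proved a bracketing version. A preprint of Song and Wellner \cite{song} states one for every $Q$, using a quantile transform, recursive partitions and an induction on the dimension. One can also count the point sets supplied by discrepancy theory \cite{abn}; see \cite{ullrich} for a recent use of that count. These results have smaller powers of the logarithm than Lemma \ref{entropy}, which makes no difference to Theorem \ref{main}.

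Our first step is a discrete quantile transform. Facts (i) and (ii) in the proof of Lemma \ref{entropy} are the ones behind range trees \cite{bentley}, and keeping only the heavy dyadic boxes is a familiar way to summarize data streams \cite{stream}. The final count is the one used in Maurey's empirical method \cite{pisier}. What we add is the observation that a single deterministic rounding gives all the entropy bound that the theorem needs, for every $Q$.

\medskip\noindent{\bf From entropy to rates.} The first inequality in \eqref{basic} is the usual starting point and also opens the proof in \cite{csl}. The exponent $1/(2-\alpha)$ is the classical one for this entropy. Rates $n^{-2/3}$ up to logarithms under bounded sectional variation are due to \cite{fang,bibaut}, and to \cite{wang} for Super Learners. Penalized empirical processes were applied to cross validation over finite libraries in \cite{oracle}.

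Lemma \ref{penalty} is closest to \cite{offset}, from which we take the symmetrization with a quadratic term, inequality \eqref{finite} and the idea of combining it with chaining; see also \cite{balazs}. Here the substitution $u=h-\lambda h^2$ replaces the contraction arguments of \cite{offset}, and using \eqref{finite} at every scale replaces a separate entropy integral.

\section{Conclusions}

We proved the rate of convergence of the Super Learner, and so of the CSL, from two counting facts about dyadic boxes and the inequality $\cosh x\le e^{x^2/2}$. The slow and the fast rate are two choices of the parameters in \eqref{basic}. The argument needs no Donsker theorem, local maximal inequality, contraction principle, bracketing or peeling. It confirms the announced convergence faster than $n^{-1/4}$, with the excess risk $n^{-1/2-\alpha}$ of the original statement corrected to $n^{-1/(2-\alpha)}$.

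\end{document}
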